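\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\Rall}{\RR_{\mathrm{all}}}
\newcommand{\Rchk}{\RR_{\mathrm{chk}}}
\newcommand{\Rlin}{\RR_{\mathrm{lin}}}
\newcommand{\Rdini}{\RR_{\mathrm{Dini}}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Unif}{Unif}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
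\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}

\title{Lifetime Adjustment Costs without Uniform Integrability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{nguyen} characterized when a Bayesian learner can meet a prescribed sublogarithmic excess-loss profile at finite expected lifetime adjustment charge. That work asks whether uniform square-integrability of the gradient witness can be relaxed to bounded second moments. We show that it cannot, and determine how far the characterization can fail. Under bounded second moments, the attainable region always lies between Nguyen's allocation region and the region of all charges with $\int_0^1c(x)\,\dd x/x<\infty$. We realize both extremes and a family of intermediate regions indexed by concave functions. The examples have bounded smooth sample losses and condition number arbitrarily close to one. Every Dini exponent in $[1/2,1]$ occurs as the exact threshold for bounded excess. Adaptive timing can achieve bounded excess where deterministic checkpoints miss any prescribed sublogarithmic profile. These failures require nonsmoothness at the optimum itself. If each population risk has a Hessian at its minimizer, we prove that the original characterization and its revision lower bound hold under bounded second moments alone. A weak second moment is insufficient even for quadratic risks.
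\end{abstract}

\section{Introduction}\label{sec:intro}
Does the rate at which a posterior concentrates determine the cost of following the Bayes action? Uncertainty of order $1/n$ can be resolved through many small updates or a few large ones. A learner who pays for revisions is sensitive to the difference.

Let $b\sim\Unif[0,1]$. Suppose each observation reveals the first $i$ binary digits of $b$ with probability $4^{-i}$, $i\ge1$, and is otherwise blank. After $n$ observations about $\log_4n$ digits are known. The expected posterior variance therefore has order $1/n$, as it does for Bernoulli sampling. The posterior, however, changes at most once per digit. If a move of length $x$ costs $c(x)$, following the posterior mean forever costs at most $\sum_{i\ge0}c(2^{-i})$.

\citet{nguyen} proves that such cheap tracking is impossible in a broad class of decision problems. There, bounded cumulative excess at finite expected charge requires $\sum_i\sqrt{c(2^{-i})}<\infty$. Other sublogarithmic profiles are governed by an allocation program, and deterministic checkpoints attain every pair of charge and profile that adaptive policies attain. The proof uses an unbiased estimate of the population gradient, called a witness, whose squared norm is uniformly integrable (UI2). Section~6 of that paper asks whether bounded second moments suffice.

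The digit experiment with squared loss does not answer this question, because its natural witness accumulates a constant amount of variance from every digit. We modify the loss so that at most two digit levels contribute at each action. This gives a counterexample. Adding noisy votes on the digits gives a family of models whose attainable regions we compute exactly (Theorem~\ref{thm:examples}). A lower bound valid in all models shows that the family reaches the largest possible region (Theorem~\ref{thm:universal}).

The modified population risk is smooth except at its minimizer. Theorem~\ref{thm:hessian} shows that this defect is unavoidable: a Hessian at that one point makes UI2 unnecessary. Its proof averages the witness over posterior samples drawn at widely separated times. The average preserves the gradient signal and loses almost all of its squared mass at large values.

Section~\ref{sec:model} states the results and Section~\ref{sec:consequences} gives explicit thresholds. The models are built in Section~\ref{sec:examples}, and Section~\ref{sec:proof} proves the theorems.

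\subsection{Related work}
\paragraph{Adjustment costs and switching budgets.}
The framework is that of \citet{nguyen}. We also take from that paper the moment and localization estimates in Lemma~\ref{lem:basic}, the checkpoint mesh, and the strategy of turning a gradient covariance into benchmark motion and then into an allocation. The models and the replacement for UI2 are new. Switching budgets against a fixed comparator are studied by \citet{altschuler} and \citet{sherman}.

\paragraph{Deterministic and adaptive timing.}
In the discretization of integrals against diffusions, random times typically improve constants but not rates \citep{geiss,fukasawa}. \citet{rosenbaum} show that they improve the rate for pure-jump integrands, with an exponent set by the jump activity. Our examples use the same distinction. Here the jumps must come from conditionally iid data, under an order-$1/n$ uncertainty bound and a witness of bounded variance. Theorem~\ref{thm:hessian} shows that these constraints eliminate the advantage for twice differentiable risks.

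\paragraph{Information and unbiased estimation.}
Bounding one-step information by the chain rule is standard in Bayesian prediction \citep{xu}. Comparing a target with a posterior sample follows \citet{russo}, and quantizing the target follows \citet{dong}. Splitting functions into a controlled part and nearly disjoint spikes is in the spirit of \citet{kadec}. The witness in our example is a randomized telescoping estimator of the kind studied by \citet{rhee}.

\section{Model and main results}\label{sec:model}
\paragraph{Notation.}
The Euclidean norm is $\norm{\cdot}$, and $\norm{X}_q=(\E\norm X^q)^{1/q}$. We write $P\psi=\int\psi\,\dd P$. Constants $C$, and those hidden by $\gtrsim$, may change from line to line. Epoch $j$ consists of the counts $N\le n<2N$, and $N$ always denotes $2^j$.

\subsection{Decisions, excess and charge}
A state $\theta\sim\pi$ generates conditionally iid observations $Z_t\sim P_\theta$. States and observations lie in standard Borel spaces. Let $\G_n=\sigma(Z_1,\ldots,Z_n)$, let $\Pi_n$ be the posterior, and let $\F_n$ be $\G_n$ enlarged by an independent private tape. Actions lie in a compact convex set $K\subset\R^d$ with nonempty interior. For a loss $f_z(w)$, put
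\[
 R_\theta(w)=\int f_z(w)P_\theta(\dd z),\qquad r_n(w)=\int R_\theta(w)\Pi_n(\dd\theta).
\]
Their minimizers over $K$ are the latent optimum $b_\theta$ and the Bayes action $B_n$.

A policy $A$ is a sequence of $\F_n$-measurable actions $A_n$. A \emph{checkpoint policy} has deterministic times $0=t_0<t_1<\cdots$ and plays $B_{t_l}$ on $[t_l,t_{l+1})$. A \emph{charge} is a bounded nondecreasing function $c$ on $[0,\infty)$ with $c(0)=0$. A \emph{profile} is a nondecreasing $G:\{1,2,\ldots\}\to[1,\infty)$ with $G(J)=o(J)$. Define
\[
 \EE_T(A)=\sum_{n<T}\E[r_n(A_n)-r_n(B_n)],\qquad
 V_c(A)=\sum_{n\ge1}c(\norm{A_n-A_{n-1}}),
\]
and let $N_A(T)$ count the times $1\le n<T$ with $A_n\ne A_{n-1}$. The policy \emph{attains} $(c,G)$ if $\EE_{2^J}(A)=O(G(J))$ and $\E V_c(A)<\infty$. Let $\Rall$ and $\Rchk$ be the sets of pairs attained by arbitrary policies and by checkpoint policies.

\subsection{Statistical assumptions}
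A \emph{second-moment model} satisfies the following assumptions, which are those of \citet{nguyen} with UI2 deleted. Conditions on $\theta$ are required on one set of prior probability one.

\begin{assumption}[Curvature]\label{ass:curv}
The loss is jointly measurable and has an integrable envelope. Each $R_\theta$ extends to a $C^1$ function near $K$. On $K$ it is $\mu$-strongly convex with $L$-Lipschitz gradient, where $0<\mu\le L<\infty$ are fixed.
\end{assumption}

\begin{assumption}[Witness and boundary]\label{ass:wit}
A jointly measurable field $\xi_z(w)$, not depending on $\theta$, satisfies $\E_\theta\xi_Z(w)=\nabla R_\theta(w)$ and $\E_\theta\norm{\xi_Z(w)}^2\le M_2$ for all $w\in K$. Either \textup{(I)} $b_\theta$ is interior to $K$ almost surely, or \textup{(S)} $\nabla R_\theta(b_\theta)=0$ and $\nabla r_n(B_n)=0$ almost surely for all $n$.
\end{assumption}

\begin{assumption}[Action information]\label{ass:info}
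For some $v>0$ and all large $n$, $q_n:=\E\norm{b_\theta-\E[b_\theta\mid\G_n]}^2\ge v/n$.
\end{assumption}

UI2 is the additional requirement that $\norm{\xi_Z(w)}^2$ be uniformly integrable over $(\theta,w)$. We never assume it. Theorem~\ref{thm:hessian} instead assumes that, for almost every $\theta$, some matrix $H_\theta$ satisfies
\begin{equation}\label{eq:H}\tag{H}
 \nabla R_\theta(w)=H_\theta(w-b_\theta)+o(\norm{w-b_\theta})\qquad(w\to b_\theta,\ w\in K).
\end{equation}
No rate or uniformity in $\theta$ is required, and the witness need not be continuous in $w$.

\subsection{Allocation regions and main theorems}
An \emph{activity function} is a concave nondecreasing $F$ on $[1,\infty)$ with $F(1)=1$ and $F(u)\le u$. Equivalently,
\begin{equation}\label{eq:mixture}
 F(u)=\E\min\{k,u\}
\end{equation}
for a random variable $k\in[1,\infty]$, whose law is given by $\Pp(k>u)=F'(u+)$. Put $\varphi(u)=F(u)/u^2$. This function is continuous and strictly decreasing, with $\varphi(1)=1$ and $\varphi(u)\le1/u$.

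Write $d_i=c(2^{-i})$. Let $\RR_F$ consist of the pairs $(c,G)$ for which there are reals $u_i\ge1$ with
\begin{equation}\label{eq:region}
 \sum_{i\ge1}d_iF(u_i)<\infty,\qquad \sum_{i\le m}\varphi(u_i)=O(G(m)).
\end{equation}
In the models below, order $F(u)$ expected revisions in an epoch achieve excess of order $\varphi(u)$. Shifting $(u_i)$ to the right shows that $\RR_F$ is unchanged by a fixed shift of $(d_i)$. We may therefore rescale actions by a power of two to meet the normalization $\operatorname{diam}K\le1$ of \citet{nguyen}.

For $F(u)=u$, write $\Rlin$. This is exactly the region in which Nguyen's allocation value
\[
 \mathcal P(c,G)=\inf\Big\{\sum_id_i/a_i:\ a_i\ge0,\ \sum_{i\le m}a_i\le G(m)\text{ for all }m\Big\},\qquad 0/0:=0,
\]
is finite (Appendix~\ref{app:profiles}). For $F\equiv1$, write $\Rdini$. It consists of all pairs with $\sum_id_i<\infty$, whatever the profile.

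\begin{theorem}[Universal bounds]\label{thm:universal}
In every second-moment model,
\[
 \Rlin\subseteq\Rchk\subseteq\Rall\subseteq\Rdini.
\]
Each pair in $\Rlin$ is attained by a checkpoint policy whose charge has all positive moments. Every policy with $\EE_T(A)=o(\log T)$ has $\E N_A(T)=\Omega(\log T)$.
\end{theorem}

\begin{theorem}[Every activity function occurs]\label{thm:examples}
Let $F$ be any activity function.
\begin{enumerate}
\item[(a)] There is a second-moment model with $K=[0,1]$, $b_\theta\sim\Unif[0,1]$ and $\Rall=\RR_F$.
\item[(b)] There is a planar second-moment model with $\Rall=\RR_F$ and $\Rchk=\Rlin$.
\end{enumerate}
In both models the sample losses are uniformly bounded and $C^\infty$ in the action, the witness is their gradient, and both \textup{(I)} and \textup{(S)} hold. The ratio $L/\mu$ can be arbitrarily close to one.
\end{theorem}

\begin{theorem}[A Hessian at the optimum replaces UI2]\label{thm:hessian}
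In every second-moment model satisfying \eqref{eq:H}, $\Rall=\Rchk=\Rlin$. Moreover, for every profile $G$, a policy with $\EE_{2^J}(A)=O(G(J))$ has $\E N_A(2^J)=\Omega(J^2/G(J))$.
\end{theorem}

The moment assumption in Theorem~\ref{thm:hessian} cannot be relaxed to its weak form.

\begin{proposition}[Weak second moments]\label{prop:weak}
There is a scalar model with $R_\theta''\equiv1$ that satisfies Assumptions~\ref{ass:curv}--\ref{ass:info} with the second-moment bound replaced by $\sup_{\theta,w}\Pp_\theta(|\xi_Z(w)|>t)\le C/t^2$, and in which $A_n=B_n$ attains every pair in $\Rdini$.
\end{proposition}

\paragraph{Proof route.}
All lower bounds pass through one inequality, \eqref{eq:tradeoff}, between tracking error and revisions. Section~\ref{sec:motion} proves it with $F\equiv1$ in general and with the prescribed $F$ in the examples. Section~\ref{sec:hessian} proves it with $F(u)=u$ under \eqref{eq:H}. Section~\ref{sec:necessity} converts it into \eqref{eq:region}, and Section~\ref{sec:sufficiency} supplies matching policies.

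\section{Feasibility thresholds and revision complexity}\label{sec:consequences}
For $0\le\sigma\le1$, let $F_\sigma(u)=u^{2\sigma/(1+\sigma)}$. Appendix~\ref{app:profiles} proves the following consequences.

\begin{corollary}[A continuum of thresholds]\label{cor:power}
Consider either model of Theorem~\ref{thm:examples} with $F=F_\sigma$, and let $0<r<1$.
\begin{enumerate}
\item[(a)] Bounded excess is attainable at finite expected charge if and only if $\int_0^1c(x)^{1/(1+\sigma)}\,\dd x/x<\infty$.
\item[(b)] Excess $O((\log T)^r)$ is attainable at finite expected charge if and only if $\sum_ii^{\sigma(1-r)}d_i<\infty$.
\item[(c)] The optimal order of $\E N_A(T)$ subject to excess $O((\log T)^r)$ is $(\log T)^{1+\sigma(1-r)}$.
\end{enumerate}
\end{corollary}

\begin{corollary}[The value of adaptive timing]\label{cor:gap}
In the planar model with $F\equiv1$, for every profile $G$ there is a charge $c$ with $(c,1)\in\Rall$ and $(c,G)\notin\Rchk$.
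\end{corollary}

Table~\ref{tab:thresholds} specializes the criteria to logarithmic charges.

\begin{table}[ht]
\centering
\caption{Thresholds for $c(x)=[\log(e/x)]^{-\alpha}$ on $(0,1]$. The last two columns concern excess $O((\log T)^r)$, $0<r<1$.}\label{tab:thresholds}
\begin{tabular}{llll}\toprule
Setting & Bounded excess & Power excess & Revisions\\\midrule
UI2 \citep{nguyen}, or \eqref{eq:H} & $\alpha>2$ & $\alpha>2-r$ & $(\log T)^{2-r}$\\
Models with $F=F_\sigma$ & $\alpha>1+\sigma$ & $\alpha>1+\sigma(1-r)$ & $(\log T)^{1+\sigma(1-r)}$\\
Necessary in every model & $\alpha>1$ & $\alpha>1$ & $\log T$\\\bottomrule
\end{tabular}
\end{table}

\section{Model examples and verification of assumptions}\label{sec:examples}

\subsection{Digits and votes}
Let $\theta=(k,\eps_1,\eps_2,\ldots)$ have independent coordinates, with $k$ as in \eqref{eq:mixture} and uniform signs $\eps_i$. Put
\[
 x_i=\tfrac12+\sum_{l\le i}2^{-l-1}\eps_l,\qquad b_\theta=\lim_ix_i,\qquad k_i=\min\{k,2^{i-1}\}.
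\]
Then $b_\theta\sim\Unif[0,1]$, and the loss below will make it the optimum. Every observation reports $k$ and one labeled message, chosen as follows for levels $i\ge1$.
\begin{itemize}
\item With probability $4^{-i}$, it is the \emph{prefix} $(\eps_1,\ldots,\eps_i)$.
\item With probability $k_i4^{-i}$, it is a \emph{vote} $(i,Y)$, where $Y\in\{-1,1\}$ has mean $\eps_i/(2\sqrt{k_i})$.
\item With the remaining probability, which is at least $1/6$, it is blank.
\end{itemize}
Let $\ell_n$ be the length of the longest prefix seen by time $n$, or zero if there is none. Let $I_n$ be the closed interval with center $x_{\ell_n}$ and length $2^{-\ell_n}$. These intervals are observable and nested, and they contain $b_\theta$.

\begin{lemma}\label{lem:digits}
Conditionally on $k$, the following hold for $n\ge1$, with absolute constants.
\begin{enumerate}
\item[(a)] The digits are independent given $\G_n$.
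\item[(b)] $\Pp(\ell_n<i)\le\exp(-n4^{-i})$ and $\E4^{-\ell_n}\le C/n$.
\item[(c)] $\Pp(\Pi_{n+1}\ne\Pi_n)\le Ck/n$.
\item[(d)] $\E\Var(\eps_i\mid\G_n)\ge2^{-8}$ whenever $n\le4^i$. Consequently $q_n\ge2^{-12}/n$.
\end{enumerate}
\end{lemma}
\begin{proof}
The type and level of a message have a law that does not depend on the digits, and the likelihood of its content factors over digits. This proves (a). The first bound in (b) is immediate, and $\sum_{l\ge0}4^{-l}\exp(-n4^{-l-1})\le C/n$ gives the second. Only a message of level above $\ell_n$ can change the posterior. Its conditional probability is at most $(1+k)\sum_{i>\ell_n}4^{-i}\le k4^{-\ell_n}$, proving (c).

For (d), reveal every digit except $\eps_i$, which can only decrease the expected posterior variance. The two remaining observation laws $p_\pm$ have affinity
\[
 \sum_z\sqrt{p_+(z)p_-(z)}=1-\sum_{l\ge i}4^{-l}-k_i4^{-i}\Big(1-\sqrt{1-\tfrac1{4k_i}}\Big)\ge1-2\cdot4^{-i}.
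\]
By Bayes' rule, the expected posterior standard deviation of $\eps_i$ is the $n$th power of this affinity. It is at least $1/16$ for $n\le4^i$, and Jensen's inequality gives the first claim. Choosing $n\le4^i\le4n$ and using (a) gives $q_n\ge4^{-i-1}2^{-8}\ge2^{-12}/n$.
\end{proof}
Since $k$ is observed, averaging (d) verifies Assumption~\ref{ass:info}.

\subsection{A bounded loss with square-integrable gradient}\label{sec:loss}
Take a smooth $\chi:\R\to[0,1]$ equal to one on $[-1,1]$ and zero outside $(-3/2,3/2)$, with $|\chi'|\le4$. For a large constant $\Lambda\ge2$, set
\[
 \chi_i(w)=\chi\big(2^i(w-x_i)/\Lambda\big),\qquad i\ge0.
\]
A prefix of level $i$ determines $x_i$, $\chi_{i-1}$ and $\chi_i$. For such an observation $z$, define
\[
 \xi_z(w)=4^i(w-x_i)\{\chi_{i-1}(w)-\chi_i(w)\},\qquad f_z(w)=\int_0^w\xi_z(t)\,\dd t.
\]
For votes and blanks, set $f_z=\xi_z=0$. The action set is $K=[0,1]$.

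We have $\chi_0=1$ near $K$ and $\chi_i(b_\theta)=1$ for every $i$. On $\supp\chi_i$,
\[
 |w-x_{i-1}|\le(3\Lambda/2+1/2)2^{-i}<\Lambda2^{-(i-1)},
\]
so $\chi_{i-1}=1$ on a neighborhood of $\supp\chi_i$. Given $w\ne b_\theta$, let $i$ be the largest index with $w\in\supp\chi_i$. Near $w$, all earlier cutoffs equal one and all later cutoffs vanish. Thus at most two levels give a nonzero witness at $w$, and none does at $b_\theta$.

The level-$i$ witness is supported in an interval of length $6\Lambda2^{-i}$ containing $x_i$. It is therefore bounded by $6\Lambda2^i$, and
\[
 |f_z(w)|\le36\Lambda^2,\qquad \E_\theta\xi_Z(w)^2\le72\Lambda^2.
\]
Summation by parts gives, for $w\ne b_\theta$ near $K$,
\[
 \E_\theta\xi_Z(w)=w-\tfrac12-\sum_{i\ge0}2^{-i-2}\eps_{i+1}\chi_i(w).
\]
Both sides vanish at $b_\theta$. The series converges uniformly, so by Fubini's theorem this continuous function is $R_\theta'$. At each $w\ne b_\theta$, at most one cutoff fails to be locally constant. Hence $|R_\theta''(w)-1|\le1/\Lambda$ there. Assumption~\ref{ass:curv} follows with $\mu=1-1/\Lambda$ and $L=1+1/\Lambda$, and
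\begin{equation}\label{eq:near-linear}
 |R_\theta'(w)-(w-b_\theta)|\le|w-b_\theta|/\Lambda.
\end{equation}
In particular, $r_n'$ is nonpositive at the left end of $I_n$ and nonnegative at the right end. Therefore
\begin{equation}\label{eq:inside}
 B_n\in I_n,\qquad r_n'(B_n)=0,\qquad \E[(B_n-b_\theta)^2\mid k]\le C/n,
\end{equation}
where $C$ depends on neither $k$ nor $\Lambda$. This verifies Assumption~\ref{ass:wit} with both boundary alternatives. We call the result the \emph{scalar model}.

\subsection{A slowly drifting coordinate}\label{sec:planar}
In the scalar model, a checkpoint is free whenever the posterior has not changed. A second coordinate removes this feature while contributing only summable uncertainty.

Independently, let $\vartheta\sim\Unif[0,1]$ and append $X_t\sim\Unif[0,\vartheta]$ to each observation. On $[0,1]^2$ use the loss $f_z(w_1)+(w_2-2X)^2/2$. This \emph{planar model} satisfies all the assumptions with the same $\mu$ and $L$. Its Bayes action consists of the scalar Bayes action and the posterior mean $\bar\vartheta_n$. With $X_n^*=\max_{t\le n}X_t$,
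\begin{equation}\label{eq:fast}
 \E(\bar\vartheta_n-\vartheta)^2\le\E(X_n^*-\vartheta)^2\le2/n^2.
\end{equation}

\begin{lemma}\label{lem:drift}
For large $j$ and $N\le n<m\le4N$, $\Pp(|\bar\vartheta_m-\bar\vartheta_n|\ge8^{-j})\ge1/32$.
\end{lemma}
\begin{proof}
Let $\mathsf m(t,y)$ be the mean of the density proportional to $x^{-t}$ on $[y,1]$, so that $\bar\vartheta_n=\mathsf m(n,X_n^*)$. Since $\log x-x$ increases on $(0,1]$, under this density
\[
 -\partial_t\mathsf m(t,y)=\Cov(x,\log x)\ge\Var(x).
\]
Suppose $t\ge1$ and $y\in[1/4,1/2]$. Integrating over $[y,y+y/t]$ bounds the normalizer below by $y^{1-t}/(et)$. The density is then at most $4et$, so its variance is at least $1/\{12(4et)^2\}$. On the event $X_n^*=X_m^*\in[1/4,1/2]$, it follows that $\bar\vartheta_n-\bar\vartheta_m\gtrsim N^{-2}$, which exceeds $8^{-j}$ for large $j$. By exchangeability, the event has probability $(n/m)\Pp(X_m^*\in[1/4,1/2])$. The second factor tends to $1/4$.
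\end{proof}

\section{Proofs of the main theorems}\label{sec:proof}
Put $g_n=\E[R_\theta(B_n)-R_\theta(b_\theta)]$. The next lemma collects estimates of \citet{nguyen}. Appendix~\ref{app:basic} recalls their proofs to confirm that UI2 is not used.

\begin{lemma}\label{lem:basic}
In a second-moment model, for $1\le n\le m$,
\begin{gather}
 g_n\le C/n,\qquad \norm{B_n-b_\theta}_4\le C/\sqrt n,\label{eq:moments}\\
 g_n-g_m=\E[r_m(B_n)-r_m(B_m)]\ge\tfrac\mu2\E\norm{B_m-B_n}^2.\label{eq:energy}
\end{gather}
There are $v_1>0$ and events $E_n\in\G_n$ such that, for large $n$, the vector $U_n=\ind_{E_n}\nabla R_\theta(B_n)$ satisfies
\begin{gather}
 \E[U_n\mid\F_n]=0,\qquad \norm{\E[U_n\mid\F_m]}\le C\norm{B_m-B_n},\label{eq:U}\\
 v_1/n\le\E\norm{U_n}^2\le C/n.\label{eq:Usize}
\end{gather}
Under \textup{(S)}, one can take $E_n$ to be the whole space, and \eqref{eq:U} holds for all $n$ with $C=L$.
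\end{lemma}

Fix a policy and an integer $p\ge2$. With $e_n=\E\norm{A_n-B_n}^2$, define
\[
 Q_j=\sum_{N\le n<2^pN}e_n,\qquad
 s_j=\E\,\#\{t:N<t<2^pN,\ \norm{A_t-A_{t-1}}\ge8^{-j}\}.
\]
The policy obeys the \emph{$F$-tradeoff} if, for some $p$, some $\gamma>0$ and all $j$ in a set of positive lower density,
\begin{equation}\label{eq:tradeoff}
 s_j+u^2Q_j\ge\gamma F(u)\qquad(1\le u\le j^2).
\end{equation}

\subsection{Benchmark motion forces revisions}\label{sec:motion}
\begin{lemma}[Sliding windows]\label{lem:count}
Fix $a,\eta>0$, and let $1\le h\le(2^p-2)N$ be an integer. Suppose
\[
 \Pp\big(\norm{B_{n+h}-B_n}\ge a\sqrt h/N\big)\ge\eta
\]
for at least half of the counts $n$ in epoch $j$. If $j$ is large in terms of $a$ and $p$, every policy satisfies
\[
 s_j+32a^{-2}(N/h)^2Q_j\ge\eta N/(2h).
\]
\end{lemma}
\begin{proof}
Put $\delta=a\sqrt h/N$. For large $j$, $\delta/(2h)\ge8^{-j}$. On the displayed event, either the policy is farther than $\delta/4$ from the Bayes action at $n$ or $n+h$, or it makes a step of length at least $\delta/(2h)$ in $(n,n+h]$. Sum over $n$ and apply Markov's inequality. Each step belongs to at most $h$ windows, so $\eta N/2\le32\delta^{-2}Q_j+hs_j$.
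\end{proof}

\begin{proposition}\label{prop:one}
In every second-moment model, every policy obeys the tradeoff with $F\equiv1$.
\end{proposition}
\begin{proof}
Let $h=(2^p-2)N$. For large $j$ and $n$ in epoch $j$, Assumption~\ref{ass:info} and \eqref{eq:moments} give
\[
 \norm{B_{n+h}-B_n}_2\ge\sqrt{v/(2N)}-C/\sqrt h,\qquad \norm{B_{n+h}-B_n}_4\le C/\sqrt N.
\]
Fix $p$ so that the first bound is at least $\frac12\sqrt{v/(2N)}$. The Paley--Zygmund inequality verifies the hypothesis of Lemma~\ref{lem:count}. Hence $s_j+Q_j\gtrsim1$.
\end{proof}

Motion on shorter windows requires a statistic that correlates with $U_n$ and is not dominated by rare observations. A \emph{probe} for epoch $j$ is a bounded random function $\psi$ from observations to $\R^d$, jointly measurable in the observation and $\F_{N/2}$. In the rest of this subsection and the next, $p=2$.

\begin{lemma}[Probes force motion]\label{lem:probe}
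Given $\beta,D>0$, there are $\delta_0,\gamma>0$ with the following property. Let $j$ be large and $1\le u\le N/2$. Suppose a sum of probes $\psi=\psi'+\psi''$ satisfies
\begin{gather}
 \E\ip{U_n}{P_\theta\psi}\ge\beta/N\qquad(N\le n<2N),\label{eq:signal}\\
 P_\theta\norm{\psi'}^2\le D,\qquad \sup_z\norm{\psi'(z)}^2\le DN/u,\qquad \E P_\theta\norm{\psi''}^2\le\delta_0.\label{eq:size}
\end{gather}
Then every policy has $s_j+u^2Q_j\ge\gamma u$. Moreover,
\begin{equation}\label{eq:meansquare}
 \E\norm{B_{n+h}-B_n}^2\ge\gamma h/N^2\qquad(N\le n<2N,\ 1\le h\le N/2).
\end{equation}
Apart from $\beta$ and $D$, the constants and the threshold for $j$ depend only on $\mu$, the bound on $ng_n$, and the constant and threshold in \eqref{eq:U}.
\end{lemma}
\begin{proof}
\emph{Covariance.} For $n$ in the epoch and $1\le h\le N/2$, put
\[
 S=\sum_{t=1}^h\{\psi(Z_{n+t})-\psi(Z_{n-h+t})\},\qquad \widehat U_n=\E[U_n\mid\F_{n+h}].
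\]
The subtracted terms are $\F_n$-measurable and hence orthogonal to $U_n$. Therefore
\begin{equation}\label{eq:cov}
 \E\ip{\widehat U_n}{S}=\E\ip{U_n}{S}=h\,\E\ip{U_n}{P_\theta\psi}\ge\beta h/N.
\end{equation}
Split $S=S'+S''$ according to $\psi=\psi'+\psi''$. Since $n-h\ge N/2$, the summands of each part are iid and centered given $(\theta,\F_{N/2})$. Thus $\E\norm{S'}^2\le2Dh$ and $\E\norm{S''}^2\le2\delta_0h$. Cauchy--Schwarz in \eqref{eq:cov}, together with \eqref{eq:U}, proves \eqref{eq:meansquare}.

\emph{Positive probability.} Now take $h=\lceil N/(2u)\rceil$, so that $h\le N/2$ and $u\le N/h\le2u$. A summand $\zeta$ of $S'$ has $\norm\zeta^2\le8Dh$ and conditional second moment at most $2D$. Expanding the fourth moment of the centered sum gives
\[
 \E\norm{S'}^4\le h(8Dh)(2D)+3h^2(2D)^2=28D^2h^2.
\]
By \eqref{eq:energy} and \eqref{eq:U},
\[
 \sum_{n=N}^{2N-1}\E\norm{\widehat U_n}^2\le C\sum_{n=N}^{2N-1}(g_n-g_{n+h})\le Chg_N\le Ch/N.
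\]
Hence $Y_n=N\norm{\widehat U_n}/\sqrt h$ satisfies $\norm{Y_n}_2\le C_*$ for at least half of the counts $n$, with $C_*$ a constant. For these counts, H\"older's inequality in \eqref{eq:cov} gives
\[
 \beta\le(28D^2)^{1/4}\norm{Y_n}_{4/3}+C_*\sqrt{2\delta_0}.
\]
Choose $\delta_0$ so that the last term is $\beta/2$. Then $\norm{Y_n}_{4/3}\ge2y$ for a fixed $y>0$. Another use of H\"older's inequality gives $\norm{Y_n}_{4/3}\le y+C_*\Pp(Y_n\ge y)^{1/4}$, so $\Pp(Y_n\ge y)\ge(y/C_*)^4$. Apply \eqref{eq:U} and Lemma~\ref{lem:count}.
\end{proof}

\begin{proposition}\label{prop:examples}
For large $\Lambda$, every policy in the scalar model obeys the $F$-tradeoff. Every checkpoint policy in the planar model obeys the tradeoff with $F(u)=u$.
\end{proposition}
\begin{proof}
\emph{Scalar model.} Condition on $k$ and choose $i$ with $2N\le4^i\le4N$. Let $\psi=-2^ik_i^{-1/2}Y$ on a vote $(i,Y)$ of this level, and $\psi=0$ otherwise. Then
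\[
 P_\theta\psi=-2^{-i-1}\eps_i,\qquad P_\theta\psi^2=1,\qquad \psi^2\le4N/k_i.
\]
For $n$ in epoch $j$, put $\tilde\eps=\eps_i-\E[\eps_i\mid\G_n]$. Stationarity, \eqref{eq:near-linear}, \eqref{eq:inside} and Lemma~\ref{lem:digits}(a,d) give
\[
 -\E[U_n\eps_i]=-\E[U_n\tilde\eps]
 \ge\E[(b_\theta-B_n)\tilde\eps]-\Lambda^{-1}\norm{B_n-b_\theta}_2
 \ge2^{-i}(2^{-9}-C/\Lambda).
\]
Fix $\Lambda$ so that the bracket is at least $2^{-10}$. Then \eqref{eq:signal} holds with $\beta=2^{-13}$.

For large $j$ and $u\le j^2$, we have $\min\{k,u\}\le k_i$. Apply Lemma~\ref{lem:probe} with $\psi''=0$, $D=4$ and $\min\{k,u\}$ in place of $u$. Its constants and threshold are uniform in $k$ by \eqref{eq:inside}. The conditional quantities therefore satisfy $s_j+u^2Q_j\ge\gamma\min\{k,u\}$. Averaging over $k$ proves \eqref{eq:tradeoff}. It also proves \eqref{eq:meansquare} for the scalar model, and hence for the planar model.

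\emph{Planar checkpoints.} Let $\kappa_j$ be the number of checkpoints in $(N,4N)$. Lemma~\ref{lem:drift}, applied to consecutive checkpoints, gives $s_j\ge(\kappa_j-1)/32$. Take $h=\lceil N/(2u)\rceil$. For all but at most $h\kappa_j$ counts $n$ in the epoch, $A_n=A_{n+h}$, and then $2e_n+2e_{n+h}\ge\gamma h/N^2$ by \eqref{eq:meansquare}. Thus $4Q_j\ge(N-h\kappa_j)\gamma h/N^2$. Since $\max\{2,u\}\le N/h\le2u$,
\[
 u/2\le N/h-1\le32s_j+16\gamma^{-1}u^2Q_j.\qedhere
\]
\end{proof}

\subsection{A Hessian supplies probes}\label{sec:hessian}
\begin{proposition}\label{prop:hessian}
In a second-moment model satisfying \eqref{eq:H}, every policy obeys the tradeoff with $F(u)=u$.
\end{proposition}
\begin{proof}
Fix a large power of two $\tau$, and then let $J\to\infty$. We construct probes for at least half of the epochs $j\in[J/2,J]$. Constants $C$ in this proof do not depend on $\tau$ or $J$. We enlarge the private tape by independent uniform variables, and write $Z$ for a fresh observation from $P_\theta$.

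\emph{Step 1: posterior samples.} Let $W_*\in K$ be a measurable quantization of $b_\theta$ with error at most $2^{-J}$ and at most $e^{CJ}$ values. Write $\iota_n=I(W_*;Z_{n+1}\mid\G_n)$ for conditional mutual information. For $0\le i\le J$, let $n_i$ minimize $\iota_n$ over $2^i\le n<2^{i+1}$. The chain rule bounds $\sum_n\iota_n$ by the entropy of $W_*$, so
\begin{equation}\label{eq:chain}
 \sum_{i=0}^J2^i\iota_{n_i}\le CJ.
\end{equation}
Use the tape to draw $W_i$ from the law of $W_*$ given $\G_{n_i}$. The pairs $(W_i,B_{n_i})$ and $(W_*,B_{n_i})$ have the same law. Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:anchor}
 \norm{W_i-b_\theta}_4\le C2^{-i/2}.
\end{equation}

With $n=n_i$, let $\mathsf p$ and $\mathsf q$ be densities of $(Z_{1:n},W_*,Z_{n+1})$ and $(Z_{1:n},W_i,Z_{n+1})$ relative to a common measure. The relative entropy of $\mathsf p$ with respect to $\mathsf q$ is $\iota_n$. It dominates $\int(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$ \citep[Lemma~2.4]{tsybakov}. Since $\mathsf q\le2\mathsf p+2(\sqrt{\mathsf p}-\sqrt{\mathsf q})^2$, every bounded measurable $\Phi\ge0$ satisfies
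\begin{equation}\label{eq:transfer}
 \E\Phi(W_i,Z)\le2\E\Phi(W_*,Z)+2\iota_{n_i}\sup\Phi.
\end{equation}

\emph{Step 2: the probe.} Put $\nu_l=3^{l+1}$ for $0\le l\le\tau$. For $1\le l\le\tau$, let
\[
 i=i(j,l)=j-2\nu_l\log_2\tau,\qquad\text{so that}\qquad 2^{i/2}=\tau^{-\nu_l}\sqrt N.
\]
For large $J$ we have $0\le i\le j-2$, and so $W_i$ is $\F_{N/2}$-measurable. The thresholds
\[
 t_0=\sqrt N/J,\qquad t_1=2^{i/2}/\tau,\qquad t_2=2^{i/2}\tau^{\nu_{l-1}+1},\qquad t_3=2^{i/2}\tau^{\nu_l+1}=\tau\sqrt N
\]
are then increasing. Let $\psi_l^0,\psi_l^1,\psi_l^2,\psi_l^3$ be $z\mapsto\xi_z(W_i)$ multiplied by the indicator that its norm lies in $[0,t_0]$, $(t_0,t_1]$, $(t_1,t_2]$, $(t_2,t_3]$, respectively. Suppressing the dependence on $j$, define
\[
 \psi^e=\frac1\tau\sum_{l=1}^\tau\psi_l^e\quad(0\le e\le3),\qquad
 \psi'=\psi^0,\qquad \psi''=\psi^1+\psi^2+\psi^3,\qquad \psi=\psi'+\psi''.
\]
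The first two bounds in \eqref{eq:size} hold for every $u\le j^2$ with $D=\max\{1,M_2\}$.

\emph{Step 3: the large values have little squared mass.} We treat the three bands separately.

For the first, apply \eqref{eq:transfer} to the squared witness norm restricted to $(t_0,t_1]$. With $X_*=\xi_Z(W_*)$,
\[
 \E\norm{\psi_l^1(Z)}^2\le2\E\big[\norm{X_*}^2\ind\{2^{j/2}/J<\norm{X_*}\le2^{j/2}\}\big]+2\tau^{-2}2^i\iota_{n_i}.
\]
The variable $X_*$ does not depend on $j$. Its second moment is at most $M_2$, because $W_*$ is a function of $\theta$. The indicator equals one for at most $2\log_2J+1$ values of $j$. Convexity and \eqref{eq:chain} therefore give
\[
 \sum_j\E\norm{\psi^1(Z)}^2\le C(\log J+J/\tau^2).
\]

In the second band, different samples are nearly orthogonal. For $1\le l'<l$, we have $1-2\nu_{l-1}\le-\nu_{l'}-2$. The upper threshold for $l$ and the lower threshold for $l'$ give
\[
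 \sup_z\norm{\psi_l^2(z)}\le\tau^{1-2\nu_{l-1}}\sqrt N\le\tau^{-\nu_{l'}-2}\sqrt N,\qquad
 \E\norm{\psi_{l'}^2(Z)}\le M_2\tau^{\nu_{l'}+1}/\sqrt N.
\]
Each cross moment is thus at most $M_2/\tau$. Each diagonal moment is at most $M_2$. Hence $\E\norm{\psi^2(Z)}^2\le2M_2/\tau$ for every $j$.

For the third band, reindex the pairs $(j,l)$ by $(i,l)$. For fixed $i$, the intervals $2^{i/2}(\tau^{\nu_{l-1}+1},\tau^{\nu_l+1}]$ are disjoint as $l$ varies. Together they carry squared mass at most $M_2$ of $\xi_Z(W_i)$. Consequently,
\[
 \sum_j\E\norm{\psi^3(Z)}^2\le\frac1\tau\sum_{j,l}\E\norm{\psi_l^3(Z)}^2\le\frac{(J+1)M_2}\tau.
\]
Combining the bands, at least half of the epochs $j\in[J/2,J]$ satisfy
\begin{equation}\label{eq:small}
 \E P_\theta\norm{\psi''}^2\le C(1/\tau+J^{-1}\log J).
\end{equation}

\emph{Step 4: the signal survives.} Only this step uses \eqref{eq:H}. For $w\in K$,
\[
 H_\theta(w-b_\theta)=\lim_{t\downarrow0}t^{-1}\nabla R_\theta(b_\theta+t(w-b_\theta)).
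\]
Since $K$ contains a ball and the gradient is $L$-Lipschitz, $H_\theta$ is unique and uniformly bounded. It is also a measurable function of the continuous field $\nabla R_\theta$, whose unique zero is $b_\theta$. The strong law for the witness at a countable dense set of actions recovers this field from the observations. Bounded martingale convergence therefore gives $\norm{\bar H_n-H_\theta}_4\to0$, where $\bar H_n=\E[H_\theta\mid\G_n]$.

Put $\rho_\theta(w)=\nabla R_\theta(w)-H_\theta(w-b_\theta)$, and let $\omega_\theta(x)$ be the supremum of $\norm{\rho_\theta(w)}/\norm{w-b_\theta}$ over $w\in K$ with $0<\norm{w-b_\theta}\le x$. It is uniformly bounded and tends to zero almost surely as $x\downarrow0$. For any random action $W$ and any $x>0$,
\[
 \norm{\rho_\theta(W)}_2\le\norm{W-b_\theta}_4\big\{\norm{\omega_\theta(x)}_4+C\,\Pp(\norm{W-b_\theta}>x)^{1/4}\big\}.
\]
Take $n$ in epoch $j$ and $i=i(j,l)$. For fixed $\tau$, \eqref{eq:moments} and \eqref{eq:anchor} place both $B_n$ and $W_i$ within $O(N^{-1/2})$ of $b_\theta$ in $L^4$. Hence
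\[
 \nabla R_\theta(W_i)-\nabla R_\theta(B_n)-\bar H_n(W_i-B_n)
 =\rho_\theta(W_i)-\rho_\theta(B_n)+(H_\theta-\bar H_n)(W_i-B_n)
\]
is $o(N^{-1/2})$ in $L^2$ as $J\to\infty$, uniformly in $j$, $l$ and $n$. The vector $\bar H_n(W_i-B_n)$ is $\F_n$-measurable and thus orthogonal to $U_n$. It follows that
\[
 \E\ip{U_n}{\nabla R_\theta(W_i)}=\E\norm{U_n}^2+o(1/N).
\]
Truncation at $t_3$ changes the conditional mean of each witness by at most $M_2/(\tau\sqrt N)$. By \eqref{eq:Usize},
\begin{equation}\label{eq:survive}
 \E\ip{U_n}{P_\theta\psi}\ge\{v_1/2-C/\tau-o(1)\}/N.
\end{equation}

\emph{Step 5: choice of constants.} Take $\delta_0$ and $\gamma$ from Lemma~\ref{lem:probe} with $\beta=v_1/4$ and $D=\max\{1,M_2\}$. They do not depend on $\tau$. Choose $\tau$ large enough that \eqref{eq:small} and \eqref{eq:survive} give the remaining hypotheses of that lemma for all large $J$. Then \eqref{eq:tradeoff} holds with $F(u)=u$ for at least half of the epochs in $[J/2,J]$. The inequality itself does not involve $J$, so the set of epochs satisfying it has positive lower density.
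\end{proof}

\subsection{Necessity: from the tradeoff to an allocation}\label{sec:necessity}
\begin{lemma}\label{lem:reduce}
Suppose a policy obeys the $F$-tradeoff and has $\EE_{2^J}(A)=O(G(J))$ for a profile $G$.
\begin{enumerate}
\item[(a)] If $\E V_c(A)<\infty$, then $(c,G)\in\RR_F$.
\item[(b)] For some constant $C$ and all large $J$, $\E N_A(2^J)\gtrsim J\,F\big(\varphi^{-1}(CG(J)/J)\big)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each count lies in at most $p$ of the ranges defining $Q_j$ and $s_j$. Strong convexity and monotonicity of $c$ give
\begin{equation}\label{eq:budgets}
 \sum_{j\le J-p}Q_j=O(G(J)),\qquad \sum_jc(8^{-j})s_j\le p\,\E V_c(A),\qquad \sum_{j\le J-p}s_j\le p\,\E N_A(2^J).
\end{equation}
Let $\mathcal J$ be the set of epochs $j\ge1$ satisfying \eqref{eq:tradeoff}. For $j\in\mathcal J$ and $1\le u\le j^2$,
\begin{equation}\label{eq:implication}
 \varphi(u)\ge2Q_j/\gamma\quad\Longrightarrow\quad s_j\ge\gamma F(u)/2.
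\end{equation}

(a) Since $G(J)=o(J)$, the epochs with $2Q_j/\gamma>1$ have density zero. Enumerate the other members of $\mathcal J$ as $j_1<j_2<\cdots$. Positive lower density gives an integer $z$ with $3j_l+p\le zl$ for all $l$. Let $y_l$ be the largest $u\in[1,j_l^2]$ with $\varphi(u)\ge2Q_{j_l}/\gamma$. Then
\[
 F(y_l)\le2s_{j_l}/\gamma,\qquad \varphi(y_l)\le2Q_{j_l}/\gamma+j_l^{-2}.
\]
Set $u_i=1$ for $i<z$, and $u_i=y_l$ for $zl\le i<z(l+1)$. In the latter range, $d_i\le c(8^{-j_l})$, and $i\le m$ implies $j_l\le m-p$. Each $y_l$ is used $z$ times, so \eqref{eq:budgets} gives both conditions in \eqref{eq:region}.

(b) For some $\delta>0$ and all large $J$, the set $\mathcal J\cap[\delta J,J-p]$ has at least $\delta J$ elements. By \eqref{eq:budgets}, at least half of them satisfy $2Q_j/\gamma\le CG(J)/J$ for a suitable $C$. The number $u=\varphi^{-1}(CG(J)/J)$ is defined for large $J$, and $u\le1/\varphi(u)\le J/C\le j^2$ for these epochs. Sum \eqref{eq:implication} over them.
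\end{proof}

Proposition~\ref{prop:one} and Lemma~\ref{lem:reduce} give $\Rall\subseteq\Rdini$. With $G(J)=\max\{1,\EE_{2^J}(A)\}$, they also give the revision bound in Theorem~\ref{thm:universal}. Proposition~\ref{prop:hessian} gives $\Rall\subseteq\Rlin$ and the revision bound in Theorem~\ref{thm:hessian}. Proposition~\ref{prop:examples} gives $\Rall\subseteq\RR_F$ in the scalar model and $\Rchk\subseteq\Rlin$ in the planar model.

Finally, the first coordinate of a planar policy is a scalar policy whose private tape includes $(X_t)$. Its excess and charge are no larger than those of the planar policy. Hence $\Rall\subseteq\RR_F$ in the planar model too.

\subsection{Sufficiency: checkpoint and adaptive policies}\label{sec:sufficiency}
Let $(u_i)$ satisfy \eqref{eq:region}. We may assume $u_i\le i^2$, since capping does not increase $F(u_i)$ and adds at most $i^{-2}$ to $\varphi(u_i)$. All policies below follow the Bayes action before count $16$. In epoch $j\ge4$ they use $u(j)=u_{\lfloor j/4\rfloor}$, which satisfies
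\begin{equation}\label{eq:schedule}
 \sum_{j\ge4}c(2^{-j/4})F(u(j))<\infty,\qquad \sum_{4\le j<J}\varphi(u(j))=O(G(J)).
\end{equation}

\paragraph{Checkpoints.}
Suppose $F(u)=u$. Following \citet{nguyen}, divide epoch $j$ into $\lceil u(j)\rceil$ nearly equal blocks, and retain the Bayes action from the start of each. Blocks have length at most $2N/u(j)$. By \eqref{eq:energy} and telescoping, the epoch's excess is at most
\begin{equation}\label{eq:mesh}
 2Ng_N/u(j)\le C/u(j).
\end{equation}
There are at most $2u(j)\le j^2$ revisions in $(N,2N]$. By \eqref{eq:energy} and Markov's inequality, each exceeds $2^{-j/4}$ with probability at most $C2^{-j/2}$. For $q\ge1$, Minkowski's inequality gives
\[
 \norm{V_c(A)}_q\le C+2\sum_{j\ge4}u(j)c(2^{-j/4})+C\sum_{j\ge4}j^22^{-j/(2q)}<\infty.
\]
Thus $\Rlin\subseteq\Rchk$ in every second-moment model, with all charge moments. This completes Theorems~\ref{thm:universal} and~\ref{thm:hessian}.

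\paragraph{The scalar model.}
Now let $F$ be arbitrary, and write $u=u(j)$. If $k\le u$, follow the Bayes action throughout epoch $j$. Otherwise use the mesh above. By \eqref{eq:inside}, the bound \eqref{eq:mesh} holds conditionally on $k$ with a uniform constant. The epoch's excess is therefore at most
\[
 C\,\Pp(k>u)/u\le C\varphi(u).
\]
Given $k$, the expected number of revisions in $(N,2N]$ is at most $Ck$ in the first case, by Lemma~\ref{lem:digits}(c), and at most $2u$ in the second. Its average is at most $CF(u)$.

All actions issued at counts $N,\ldots,2N$ lie in $I_N$. By Lemma~\ref{lem:digits}(b), the expected charge of these revisions is at most
\begin{equation}\label{eq:epochcost}
 CF(u)c(2^{-j/4})+(\sup c)N\,\Pp(\ell_N<j/4)
 \le CF(u)c(2^{-j/4})+C2^j\exp(-2^{j/2}/4).
\end{equation}
By \eqref{eq:schedule}, the policy attains $(c,G)$.

\paragraph{The planar model.}
Use the same rule in the first coordinate, and hold the second at $\bar\vartheta_N$ throughout epoch $j$. By \eqref{eq:fast} and martingale orthogonality, this adds at most $1/N$ to the epoch's excess. In $(N,2N]$ it affects only the step at $2N$, whose mean squared length is $O(1/N)$. The additional expected charge is at most $c(2^{-j/4})+C2^{-j/2}$. Both additions are summable, the second by \eqref{eq:schedule} and $F\ge1$. This completes Theorem~\ref{thm:examples}.

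\begin{proof}[Proof of Proposition~\ref{prop:weak}]
Use the digit experiment with $k\equiv1$. Let $X=\frac12+2^{i-1}\eps_i$ on a prefix of level $i$, and $X=\frac12$ otherwise. Then $\E_\theta X=b_\theta$ and $\Pp_\theta(|X|>t)\le C/t^2$. Take the loss $w^2/2-wX$ on $[0,1]$, with witness $w-X$. Its envelope is integrable, its population risk is quadratic with minimizer $b_\theta$, and Lemma~\ref{lem:digits}(d) gives action information. The Bayes action is the posterior mean, which lies in $I_n$. Following it has zero excess, and \eqref{eq:epochcost} applies with $F\equiv1$.
\end{proof}

\section{Discussion and limitations}
Nguyen's characterization needs more than a bounded second moment, but the additional hypothesis can be placed on either the witness or the population risk. Without both UI2 and \eqref{eq:H}, the Dini condition and $\Omega(\log T)$ revisions are the best general lower bounds. Deterministic checkpoints can then fail to attain pairs that adaptive policies attain.

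We do not claim that every second-moment model has a region of the form $\RR_F$, since the tradeoff may vary between epochs. The policies for general $F$ control only the first moment of the charge. The sample losses in Theorem~\ref{thm:examples} are nonconvex, as the original framework permits. All results concern fixed dimension and sublogarithmic excess.

\appendix
\section{Action moments and localization}\label{app:basic}
\begin{proof}[Proof of Lemma~\ref{lem:basic}]
The argument is from Appendices A and B.1 of \citet{nguyen}. For an $\F_m$-measurable action $W$, disintegration gives $\E[R_\theta(W)\mid\F_m]=r_m(W)$ and $\E[\nabla R_\theta(W)\mid\F_m]=\nabla r_m(W)$. The first identity and strong convexity prove \eqref{eq:energy}. Under either boundary alternative, $\nabla R_\theta(b_\theta)=0$.

\emph{Moments.} Run projected stochastic gradient descent with the witness and steps $2/\{\mu(l+5)\}$. Given $\theta$, its mean squared error $y_l$ satisfies
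\[
 y_l\le\Big(1-\frac4{l+5}\Big)y_{l-1}+\frac{4M_2}{\mu^2(l+5)^2},
\]
so $y_l\le C/(l+5)$ by induction. Run it separately on five blocks of $\lfloor n/5\rfloor$ observations. Let $\hat b_n$ be an output whose third smallest distance to the five outputs is least. If three outputs are within $x$ of $b_\theta$, then $\hat b_n$ is within $3x$. Conditional independence gives $\Pp(\norm{\hat b_n-b_\theta}>3x)\le C(nx^2)^{-3}$, and integration yields $\norm{\hat b_n-b_\theta}_4\le C/\sqrt n$. Optimality of $B_n$ now gives $g_n\le(L/2)\E\norm{\hat b_n-b_\theta}^2\le C/n$.

Strong convexity and the variational inequality at $B_n$ give, pathwise,
\[
 \mu\norm{B_n-b_\theta}\le\norm{\nabla r_n(b_\theta)}\le L\int\norm{b_\theta-b_{\theta'}}\,\Pi_n(\dd\theta').
\]
By the triangle inequality through $\hat b_n$ and conditional Jensen, the right side has $L^4$ norm at most $2L\norm{\hat b_n-b_\theta}_4$. This proves \eqref{eq:moments}.

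\emph{Localization.} Under (S), let $E_n$ be the whole space. Under (I), let $E_n=\{\dist(B_n,\partial K)\ge\varrho\}$. Then
\[
 \Pp(E_n^c)\le\Pp(\dist(b_\theta,\partial K)\le2\varrho)+C/(n\varrho^2).
\]
Choose $\varrho$ small and then $n$ large. In both cases,
\[
 \E[\ind_{E_n}\norm{B_n-b_\theta}^2]\ge q_n-C\,\Pp(E_n^c)^{1/2}/n\ge v/(2n).
\]
Since $\mu\norm{w-b_\theta}\le\norm{\nabla R_\theta(w)}\le L\norm{w-b_\theta}$, this gives \eqref{eq:Usize}.

Finally, $\E[U_n\mid\F_m]=\ind_{E_n}\nabla r_m(B_n)$. If $\nabla r_m(B_m)=0$, its norm is at most $L\norm{B_m-B_n}$. Otherwise we are in case (I) and $B_m\in\partial K$. On $E_n$ the norm is then at most $\sqrt{M_2}\le\sqrt{M_2}\norm{B_m-B_n}/\varrho$. This proves the second part of \eqref{eq:U}, and $m=n$ gives the first.
\end{proof}

\section{Proofs of the profile and revision consequences}\label{app:profiles}
\paragraph{Identification of $\Rlin$.}
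If \eqref{eq:region} holds with $F(u)=u$, then $a_i=1/(Cu_i)$ shows that $\mathcal P(c,G)<\infty$. Conversely, take a feasible $(a_i)$ of finite cost. The set $\{i:a_i\le1\}$ has density one, and $(d_i)$ is summable on it. Its $l$th element is $O(l)$ and $(d_i)$ is nonincreasing, so $\sum_id_i<\infty$. Then $u_i=\max\{1,(a_i+i^{-2})^{-1}\}$ satisfies \eqref{eq:region}.

\begin{proof}[Proof of Corollary~\ref{cor:power}]
Here $F_\sigma=\varphi^{-\sigma}$. With $a_i=\varphi(u_i)\in(0,1]$, condition \eqref{eq:region} becomes
\[
 \sum_id_ia_i^{-\sigma}<\infty,\qquad \sum_{i\le m}a_i=O(G(m)).
\]

(a) The inequality $d_i^{1/(1+\sigma)}\le d_ia_i^{-\sigma}+a_i$ shows that $\sum_id_i^{1/(1+\sigma)}<\infty$ is necessary when $G\equiv1$. For sufficiency, take $a_i=\min\{1,d_i^{1/(1+\sigma)}+i^{-2}\}$. Monotonicity of $c$ makes convergence of the series equivalent to that of the integral.

(b) For sufficiency, take $a_i=i^{r-1}$. For necessity, at least half of the indices in $[2^l,2^{l+1})$ have $a_i\le C2^{l(r-1)}$. The cost of that block is therefore $\gtrsim2^{l(1+\sigma(1-r))}d_{2^{l+1}}$. Up to a constant, this dominates the sum of $i^{\sigma(1-r)}d_i$ over the next block. Sum over $l$.

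(c) Lemma~\ref{lem:reduce}(b) gives $\E N_A(2^J)\gtrsim J^{1+\sigma(1-r)}$. In the planar model, apply it to the first coordinate. Conversely, choose $u_i$ with $\varphi(u_i)=i^{r-1}$. The policy of Section~\ref{sec:sufficiency} has excess $O(J^r)$ at horizon $2^J$ and makes $O(j^{\sigma(1-r)})$ expected revisions in epoch $j$. Monotonicity extends the bounds to all horizons.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gap}]
Choose integers $m_l$ with $m_l\ge4^lG(m_l)$, and put
\[
 c(x)=\sum_{l\ge1}\frac{2^{-l}}{m_l}\ind\{x\ge2^{-m_l}\}.
\]
Then $\sum_id_i=1$, so $(c,1)\in\Rdini=\Rall$. If $(c,G)$ belonged to $\Rchk=\Rlin$, Cauchy--Schwarz would give
\[
 2^{-l}m_l\le m_l^2d_{m_l}\le\Big(\sum_{i\le m_l}d_iu_i\Big)\Big(\sum_{i\le m_l}u_i^{-1}\Big)\le CG(m_l)\le C4^{-l}m_l.
\]
This fails for large $l$.
\end{proof}

\end{document}
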